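# BEST APPROXIMATION OF SMOOTH FUNCTIONS ON SPARSE GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V_J$ be the sparse grid space of level $J$ in $\mathbb R^d$, $d\ge2$, generated by a B-spline, a Daubechies scaling function or a similar refinable function of polynomial order $\varrho$. For every sufficiently smooth, compactly supported $f\ne0$, the error of best uniform approximation from $V_J$ is shown to have exact order $2^{-\varrho J}J^{d/2}$. A linear projection attains this order, whereas Smolyak's construction from the dilates of one shift invariant operator gives only $2^{-\varrho J}J^{d-1}$. In $L_p$, $1<p<\infty$, the order is $2^{-\varrho J}J^{(d-1)/2}$, and the exact constant is found. The results are applied to density estimators.

2020 *Mathematics Subject Classification*: 41A25, 41A40, 41A63, 42C40, 62G07.

*Key words and phrases*: sparse grids, shift invariant operators, saturation, best approximation, small ball inequality, AMISE.

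**1. Exact orders and asymptotic formulas.** Let $d\ge2$. Let $G:\mathbb R\to\mathbb R$ have compact support and be either Hölder continuous or the indicator of $[0,1)$. Write $S$ for the space of all series $\sum_{\alpha\in\mathbb Z}c_\alpha G(\cdot-\alpha)$. Throughout we suppose that

(A1) such a series vanishes only if all $c_\alpha=0$, and $G(\cdot/2)$ is a finite series of this form;

(A2) $\sum_\alpha G(\cdot-\alpha)=1$, the space $S$ contains the polynomials of degree less than $\varrho$, and $w(x)=x^\varrho/\varrho!$ does not coincide on $(0,1)$ with an element of $S$.

These conditions hold for:

• the B-spline of degree $\varrho-1$, which gives histograms when $\varrho=1$ and hat functions when $\varrho=2$;

• the Daubechies scaling function whose wavelet has exactly $\varrho$ vanishing moments.

Multi-indices have nonnegative entries, and $|k|=k_1+\dots+k_d$. Let $S_k$ consist of the series $\sum_{\alpha\in\mathbb Z^d}c_\alpha\prod_rG(2^{k_r}x_r-\alpha_r)$ with bounded coefficients. The *sparse grid space* and the error of best approximation are

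$$V_J=\sum_{|k|\le J}S_k,\qquad \operatorname{dist}_p(f,V_J)=\inf_{g\in V_J}\|f-g\|_p .$$

Let $\mathcal C$ be the class of compactly supported $f$ whose derivatives $D^\beta f$ are continuous for $\max_r\beta_r\le\varrho+1$. Put $Df=D^{(\varrho,\dots,\varrho)}f$. For $f\in\mathcal C$, $Df=0$ only if $f=0$. The letters $c,C$ denote positive constants that may change from line to line.

Call a sequence $(T_j)_{j\ge0}$ of integral operators on $\mathbb R$ *admissible* if each $T_j$ reproduces the polynomials of degree less than $\varrho$ and the kernels satisfy

$$|T_j(x,y)|\le C2^je^{-c2^j|x-y|}.\tag{1}$$

With $\Delta_0=T_0$ and $\Delta_j=T_j-T_{j-1}$, the operator of Smolyak [Sm] is

$$T_{[J]}=\sum_{|j|\le J}\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d}.$$

The usual choice is the sequence of dilates of one *shift invariant* operator,

$$T_j(x,y)=2^j\sum_{\alpha\in\mathbb Z}F(2^jy-\alpha)G(2^jx-\alpha),\tag{2}$$

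where $F$ is bounded and decays exponentially. By (A1), $G$ has such a dual function $F\in S$, and for this $F$ formula (2) gives the orthogonal projections $P_j$. We use their standard properties: they are admissible and symmetric, $P_jP_k=P_{\min(j,k)}$, and $P_j$ maps a bounded $2^{-j}$-periodic function to its mean value.

For an admissible sequence put

$$\varepsilon_j=2^{\varrho j}(w-T_jw),\qquad e_0=0,\qquad e_j=2^\varrho\varepsilon_{j-1}-\varepsilon_j\quad(j\ge1).$$

These functions are uniformly bounded, because $\varepsilon_j(x)=-2^{\varrho j}\int T_j(x,y)w(y-x)\,dy$. For $A\subset\{1,\dots,d\}$ define

$$Z_m^A(x)=\sum_{j=(j_r)_{r\in A},\ |j|=m}\ \prod_{r\in A}e_{j_r}(x_r),\tag{3}$$

with $Z^\emptyset_m=\delta_{m0}$. We write $Z_m$ when $A=\{1,\dots,d\}$.

In case (2) we have $\varepsilon_j=b(2^j\cdot)$ with a $1$-periodic function $b$. Dziedziul [Dz] showed that this periodic function governs the error on a full grid. He obtained the exact $L_p$ constant, $p<\infty$, by averaging it with the Mazur–Orlicz theorem [MO]. On a sparse grid many scales contribute equally, and the error is governed by the convolutions (3). Estimating them term by term gives the classical uniform bound $O(2^{-\varrho J}J^{d-1})$; see [BG], and [DKT], [DTU] for the general theory. Our main result identifies the true exponent.

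THEOREM 1.1. *There are constants $c,C>0$ and an admissible sequence $(T_j)$, all depending only on $G$ and $d$, such that $T_{[J]}$ is a linear projection onto $V_J$ and, for all $f\in\mathcal C$,*

$$c\|Df\|_\infty\le\liminf_{J\to\infty}\frac{\operatorname{dist}_\infty(f,V_J)}{2^{-\varrho J}J^{d/2}}\le\limsup_{J\to\infty}\frac{\|f-T_{[J]}f\|_\infty}{2^{-\varrho J}J^{d/2}}\le C\|Df\|_\infty.\tag{4}$$

The lower bound is related to the conjectured small ball inequality

$$\Big\|\sum_{|R|\ge2^{-m}}c_Rh_R\Big\|_\infty\ge c\,m^{1-d/2}\,2^{-m}\sum_{|R|=2^{-m}}|c_R|,\tag{5}$$

where $h_R$ is the Haar function, with values $\pm1$, of a dyadic box $R\subset[0,1]^d$. For $d=2$ this is a theorem of Talagrand [Ta]. Temlyakov [Te] approached it through Riesz products, as Halász [H] had done for the discrepancy. For $d\ge3$ the best general result known to us, [BLV], has the exponent $(1-d)/2+\gamma_d$ in place of $1-d/2$, with a small $\gamma_d>0$. Karslidis [Kr] reached the conjectured exponent for signs of product form when the terms with $|R|>2^{-m}$ are absent. In our problem those terms are arbitrary, and they are the difficulty. We use Riesz products only in each variable separately, and couple the variables by Lemma 1.1 below.

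*Proof.* The restrictions of $S$ to $(0,1)$ form a finite-dimensional space that does not contain $w$, and dyadic step functions separate the points of $L_1(0,1)$. Hence there is a $1$-periodic function $\theta$, constant on the dyadic intervals of some length $2^{-L}$, with

$$|\theta|\le1,\qquad \int_0^1\theta s=0\quad(s\in S),\qquad \eta:=\int_0^1\theta w>0.\tag{6}$$

By (A1), on each dyadic interval of length $2^{-l}$ the function $\theta(2^l\cdot)$ is orthogonal to every $G(2^k\cdot-\alpha)$ with $k\le l$.

*The lower bound.* Fix $x^0\in\mathbb R^d$. Put $l=\lfloor J/(2d)\rfloor$, and let $m$ be the least integer with $J':=dl+Lm\ge J$. Then $m\ge J/(2L)$ and $J'<J+L$. Let $I_r$ be the dyadic interval of length $2^{-l}$ containing $x_r^0$, and let $\theta_t=\theta(2^{l+Lt}\cdot)$.

Put $\Omega=\{1,\dots,d\}\times\{0,\dots,m\}$. For $a\in[-1,1]^\Omega$ define

$$\lambda_{r,t}=2^l\,1_{I_r}\prod_{s=0}^t(1+a_{r,s}\theta_s),\qquad -1\le t\le m.$$

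The function $\lambda_{r,t-1}$ is constant on dyadic intervals of length $2^{-l-Lt}$. Therefore all $\lambda_{r,t}$ are probability densities, and

$$\lambda_{r,m}=\lambda_{r,-1}+\sum_{t=0}^ma_{r,t}\theta_t\lambda_{r,t-1},\tag{7}$$

where the $t$-th summand is orthogonal to $G(2^k\cdot-\alpha)$ for $k\le l+Lt$. For a bounded function $u$ set

$$\Phi_u(a)=\int_{\mathbb R^d}u(x)\prod_r\lambda_{r,m}(x_r)\,dx.$$

Call a subset of $\Omega$ *thin* if it contains no set $\{(1,t_1),\dots,(d,t_d)\}$ with $|t|=m$. Lemma 1.1 provides random arrays $a^\pm\in[-1,1]^\Omega$ for which the functional $\mathcal L\Phi=E\Phi(a^+)-E\Phi(a^-)$ has two properties. It annihilates every bounded measurable function of a thin set of variables, and

$$\mathcal L\Big(\prod_ra_{r,t_r}\Big)\ge c\,m^{1-d/2}\qquad\text{whenever }|t|=m.\tag{8}$$

If $g\in S_k$ and $|k|\le J$, then $\Phi_g$ depends only on the $a_{r,t}$ with $l+Lt<k_r$. This set is thin because $J'\ge|k|$. Consequently,

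$$|\mathcal L\Phi_f|=|\mathcal L\Phi_{f-g}|\le2\|f-g\|_\infty\qquad(g\in V_J).\tag{9}$$

Now expand $\Phi_f$ by (7). Terms that use the initial summand $\lambda_{r,-1}$ for some $r$ depend on thin sets, and so do terms with index $t=(t_1,\dots,t_d)$, $|t|<m$. For the remaining terms note that, by (6) and Taylor's formula,

$$\int_0^1\theta u=\int_0^1\Theta u^{(\varrho)}\qquad(u\in C^\varrho[0,1]),$$

with a bounded $\Theta$ such that $\int_0^1\Theta=\eta$. Apply this in each variable, on each period of $\theta_{t_r}$. Since $Df$ is Lipschitz, the term with index $t$ equals

$$2^{-\varrho(dl+L|t|)}\Big(\eta^dDf(x^0)\prod_ra_{r,t_r}+O(2^{-l})\Big),$$

uniformly in $a$ and $t$. If $|t|>m$, the $d$ variables in this product form a thin set. Hence (8) gives

$$|\mathcal L\Phi_f|\ge2^{-\varrho J'}\Big(c\,|Df(x^0)|\binom{m+d-1}{d-1}m^{1-d/2}-O(m^d2^{-l})\Big).$$

Together with (9), this proves the first inequality in (4).

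*The upper bound.* Let $F$ be the dual function of $G$. Put $b=w-P_0w$, $B=\sup|b|$ and $H=(B/\eta)\,\theta1_{[0,1)}$. Given signs $s_{j,\alpha}=\pm1$, define

$$T_j(x,y)=2^j\sum_\alpha(F+s_{j,\alpha}H)(2^jy-\alpha)\,G(2^jx-\alpha).\tag{10}$$

By (6), this sequence is admissible, and $T_j$ fixes $G(2^k\cdot-\alpha)$ for $k\le j$. It follows that $T_{[J]}$ is a projection onto $V_J$. Moreover,

$$\varepsilon_j(x)=b(2^jx)-B\sum_\alpha s_{j,\alpha}G(2^jx-\alpha).\tag{11}$$

Choose the signs as in Lemma 1.2. Then, for every $x\in\mathbb R$, the polynomial $\sum_{j\le m}e_j(x)z^j$ has norm at most $C\sqrt{m+1}$ in $L_d(\mathbb T)$, where $\mathbb T$ is the unit circle with normalized measure. The number $Z^A_m(x)$ is the coefficient of $z^m$ in a product of $|A|$ such polynomials. By Hölder's inequality,

$$|Z_m^A(x)|\le C(m+1)^{|A|/2}.$$

Lemma 1.3 now gives

$$\|f-T_{[J]}f\|_\infty\le\sum_{m>J}2^{-\varrho m}\big(C\|Df\|_\infty m^{d/2}+C_f\,m^{(d-1)/2}\big),$$

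and (4) follows. ∎

We turn to the three lemmas. The first contains the main idea of the paper.

LEMMA 1.1. *There is $c=c(d)>0$ such that for all large $m$ there are random arrays $a^+,a^-\in[-1,1]^\Omega$ that satisfy* (8) *and whose restrictions to any thin set have the same distribution.*

*Proof.* Identify $\mathbb C^d$ with $\mathbb R^{2d}$ and put $K=2d+3$. Convolve $(1+|y|)^{-K}$ with a nonzero, nonnegative, even Schwartz function whose Fourier transform has compact support, and normalize. We obtain an even probability density $p$ with finite second moment and

$$p(y-z)\le(1+|z|)^Kp(y).\tag{12}$$

Its characteristic function $\varphi$ is real, has compact support, and satisfies $\varphi(\zeta)\ge1-C|\zeta|^2$.

Let $\chi$ be a real, even, smooth cutoff function equal to $1$ on the support of $\varphi$. For $\omega\in\mathbb T$ put $W_\omega(\zeta)=\operatorname{Re}(\omega\zeta_1\cdots\zeta_d)$, and define a Schwartz function $k_\omega$ by

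$$\int k_\omega(y)e^{i\langle\zeta,y\rangle}\,dy=\chi(\zeta)\big(\exp(i^d\epsilon W_\omega(\zeta))-1\big).$$

Replacing $\zeta$ by $-\zeta$ conjugates the right side, so $k_\omega$ is real. As $\epsilon\to0$, the function $k_\omega$ tends to $0$ in the Schwartz space, uniformly in $\omega$. Fix $\epsilon\in(0,1]$, depending only on $d$, such that $\int(1+|z|)^K|k_\omega(z)|\,dz\le1$ for all $\omega$. By (12), $|p*k_\omega|\le p$. Thus $p_\omega=p+p*k_\omega$ is a probability density, and its characteristic function is exactly

$$\varphi(\zeta)\exp(i^d\epsilon W_\omega(\zeta)).$$

Let $N=dm$ and $z=e^{2\pi i/N}$. For each choice of sign take independent vectors $U^\pm_1,\dots,U_N^\pm\in\mathbb C^d$, where $U_\nu^\pm$ has density $p_\omega$ with $\omega=\pm z^{-m\nu}$. Define

$$Y^\pm_{r,t}=N^{-1/2}\sum_{\nu=1}^N\operatorname{Re}\big(\overline{U^\pm_{\nu,r}}\,z^{t\nu}\big),\qquad a^\pm_{r,t}=\sin Y^\pm_{r,t}.$$

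For $\xi\in\mathbb R^\Omega$ put $\zeta_{\nu,r}=N^{-1/2}\sum_t\xi_{r,t}z^{t\nu}$. Then $\langle\xi,Y^\pm\rangle=\sum_\nu\langle\zeta_\nu,U^\pm_\nu\rangle$. For $t\in\{0,\dots,m\}^d$, the congruence $|t|\equiv m\pmod N$ forces $|t|=m$. Summing the exponents over $\nu$, we therefore get

$$Ee^{i\langle\xi,Y^\pm\rangle}=A(\xi)\exp\Big(\pm i^d\tau\sum_{|t|=m}\prod_r\xi_{r,t_r}\Big),\tag{13}$$

where $A(\xi)=\prod_\nu\varphi(\zeta_\nu)$ and $\tau=\epsilon N^{1-d/2}\le1$. If $\xi$ is supported on a thin set, the sum in (13) vanishes. This proves the assertion about distributions.

Fix $t$ with $|t|=m$. For $s\in\{-1,1\}^d$ let $\xi^s$ have the entries $s_r$ at the positions $(r,t_r)$, and zeros elsewhere. Writing the sines as exponentials and using (13), we find

$$\mathcal L\Big(\prod_ra_{r,t_r}\Big)=2^{1-d}\,\frac{\sinh(i^d\tau)}{i^d}\sum_sA(\xi^s).$$

The fraction equals $\sin\tau$ or $\sinh\tau$, so it is at least $\tau/2$. For $\xi=\xi^s$ we have $|\zeta_\nu|^2=d/N$. Hence $A(\xi^s)\ge(1-Cd/N)^N\ge c$ for large $m$, which gives (8). ∎

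The next proof is a greedy balancing argument of the kind introduced by Blackwell [Bl].

LEMMA 1.2. *The signs in* (11) *can be chosen so that for all $x\in\mathbb R$ and $m\ge0$,*

$$\Big\|\sum_{j=0}^m\varepsilon_j(x)z^j\Big\|_{L_d(\mathbb T)}\le C\sqrt{m+1}.$$

*Proof.* Regard $L_d(\mathbb T)$ as a real Banach space and put $\Psi(X)=\|X\|^2$. Since $d\ge2$, the derivative $\Psi'$ is Lipschitz with constant $2(d-1)$. Suppose the signs of all levels below $j$ have been chosen, and set

$$X_j(x)=\sum_{k<j}\varepsilon_k(x)z^k,\qquad \ell_j(x)=\Psi'(X_j(x))[z^j].$$

For each $\alpha$ pick $x_\alpha$ with $G(2^jx_\alpha-\alpha)\ne0$. Let $s_{j,\alpha}$ be the sign of $\ell_j(x_\alpha)$, taken as $1$ if this number is zero.

If $G(2^jx-\alpha)\ne0$, then

$$|\varepsilon_k(x)-\varepsilon_k(x_\alpha)|\le C2^{-c(j-k)}\qquad(k<j),$$

with constants independent of the signs. For Hölder continuous $G$ this follows from (11). For $G=1_{[0,1)}$ it holds because $x$ and $x_\alpha$ lie in one dyadic interval of length $2^{-j}$. Summing over $k$ gives $|\ell_j(x)-\ell_j(x_\alpha)|\le C_1$.

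If $|\ell_j(x)|>C_1$, all signs that contribute to (11) at $x$ equal the sign of $\ell_j(x)$. The shifts of $G$ sum to $1$ and $|b|\le B$, so $\varepsilon_j(x)\ell_j(x)\le0$. If $|\ell_j(x)|\le C_1$, this product is bounded. In both cases

$$\Psi(X_{j+1}(x))\le\Psi(X_j(x))+\varepsilon_j(x)\ell_j(x)+(d-1)\varepsilon_j(x)^2\le\Psi(X_j(x))+C.\qquad∎$$

LEMMA 1.3. *Let $(T_j)$ be admissible and $f\in\mathcal C$. Then $T_{[m]}f\to f$ uniformly, and for $m\ge1$,*

$$2^{\varrho m}(T_{[m]}-T_{[m-1]})f=Z_m\,Df+\sum_{A\subsetneq\{1,\dots,d\}}\ \sum_{k=(k_r)_{r\notin A},\ |k|\le m}Z^A_{m-|k|}\,f_{A,k},\tag{14}$$

*where $|f_{A,k}(x)|\le C_f2^{-|k|}e^{-c|x|}$.*

*Proof.* Let $j\ge1$. The operator $\Delta_j$ annihilates the polynomials of degree less than $\varrho$, and $\Delta_jw=2^{-\varrho j}e_j$. For a function $u$ of one variable, Taylor's formula at $x$ and (1) give

$$2^{\varrho j}\Delta_ju=e_ju^{(\varrho)}+R_ju,\qquad R_ju(x)=\int R_j(x,y)u^{(\varrho+1)}(y)\,dy,$$

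with $|R_j(x,y)|\le Ce^{-c2^j|x-y|}$. The first identity also holds for $j=0$ if we put $R_0=T_0$.

Multiply out the tensor product of these identities and sum over $|j|=m$. This yields (14), where $f_{A,k}$ is obtained from $f$ by applying $\partial_r^\varrho$ for $r\in A$ and $R_{k_r}$ for $r\notin A$. Its bound follows from the kernel estimates and the compact support of $f$.

The same identities show that $\sum_j(\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d})f$ converges absolutely and uniformly. Its sum over $\max_rj_r\le k$ is $(T_k\otimes\dots\otimes T_k)f$, which tends to $f$. ∎

For $d\ge3$ no operator of the form (2) can take the place of (10).

THEOREM 1.2. *If an admissible sequence has the form* (2), *then for every nonzero $f\in\mathcal C$,*

$$0<\limsup_{J\to\infty}\frac{\|f-T_{[J]}f\|_\infty}{2^{-\varrho J}J^{d-1}}<\infty.$$

*Proof.* Since the $e_j$ are bounded, the right side of (14) is $Z_mDf+O(m^{d-2})=O(m^{d-1})$. This gives the upper bound.

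The $1$-periodic function $b=w-T_0w$ is nonzero by (A2). We have $e_j=\phi(2^{j-1}\cdot)$ for $j\ge1$, where

$$\phi=2^\varrho b-b(2\cdot).\tag{15}$$

The function $\phi$ is piecewise continuous. It is nonzero, as the two terms in (15) have different $L_2[0,1]$ norms. Choose a rational $y$ with odd denominator and $\phi(y)\ne0$. The sequence $\phi(2^{j-1}y)$, $j\ge1$, is periodic, so it equals $\sum_\omega c_\omega\omega^j$, a nontrivial finite sum over distinct roots of unity.

Choose $x$ such that $Df(x)\ne0$ and every $x_r-y$ is a dyadic rational. Then $\sum_je_j(x_r)z^j$ differs from $\sum_\omega c_\omega/(1-\omega z)$ by a polynomial. Multiplying these series gives

$$Z_m(x)=\frac{m^{d-1}}{(d-1)!}\sum_\omega c_\omega^d\omega^m+O(m^{d-2}).$$

Hence the left side of (14) is not $o(m^{d-1})$ at $x$. ∎

For finite $p$ the orthogonal projection cannot be improved, even in the constant. Upper bounds for it in $L_2$ are given in [LPU]. An asymptotic formula for sparse grids of Gaussian convolutions, where no periodic function appears, is in [HJL]. In our formula the average over one period in [Dz] is replaced by a Gaussian average, as in the theorem of Kac [K] on the sums $\sum_j\phi(2^jx)$. Let $\mathcal N$ be a standard normal variable and put

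$$\kappa=\|w-P_0w\|_{L_2[0,1]},\qquad \sigma^2=\frac{(4^\varrho-1)^{d-1}\kappa^{2d}}{(d-1)!}.$$

THEOREM 1.3. *For $1<p<\infty$ and $f\in\mathcal C$,*

$$\lim_{J\to\infty}\frac{\operatorname{dist}_p(f,V_J)}{2^{-\varrho J}J^{(d-1)/2}}=\lim_{J\to\infty}\frac{\|f-P_{[J]}f\|_p}{2^{-\varrho J}J^{(d-1)/2}}=\sigma\,(E|\mathcal N|^p)^{1/p}\,\|Df\|_p.\tag{16}$$

*Proof.* Take $b=w-P_0w$ in (15), so that $\phi=2^\varrho P_1b$. The mean of $b$ is zero because $P_0b=0$. Thus $P_1$ annihilates $b+b(\cdot+1/2)$, and

$$\phi(x+1/2)=-\phi(x).\tag{17}$$

In particular $\phi$ is orthogonal to $b(2\cdot)$, and $\int_0^1\phi^2=(4^\varrho-1)\kappa^2$.

For any function with property (17), the dilates $\phi(2^{j-1}\cdot)$, $j\ge1$, are reverse martingale differences on $[0,1]$. Apply Burkholder's inequality [Bu] and Minkowski's inequality in each variable in turn. For $2\le q<\infty$, scalars $c_j$, and bounded $\phi_1,\dots,\phi_d$ satisfying (17), we obtain

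$$\Big\|\sum_jc_j\prod_r\phi_r(2^{j_r-1}x_r)\Big\|_{L_q([0,1]^d)}\le C_q\Big(\sum_jc_j^2\Big)^{1/2}\prod_r\|\phi_r\|_{L_q[0,1]}.\tag{18}$$

Let $\phi_J$ be the Fejér mean of $\phi$ of degree $J$. It has only odd frequencies. Put $\Lambda=\lceil\log^2J\rceil$ and

$$Y_J(x)=J^{-(d-1)/2}\sum_{\substack{J<|j|\le J+\Lambda\\ \min_rj_r>\Lambda}}2^{-\varrho(|j|-J)}\prod_r\phi_J(2^{j_r-1}x_r).$$

Let $u_J=2^{\varrho J}J^{-(d-1)/2}(f-P_{[J]}f)$. By (18), the double sum in (14) is $O(m^{(d-2)/2})$ in $L_p$. Also by (18), restricting the indices as in $Y_J$ and replacing $\phi$ by $\phi_J$ cause an error $o(1)$ after normalization. Therefore

$$\|u_J-Y_J\,Df\|_p\to0.\tag{19}$$

The function $Y_J$ has period $2^{-\Lambda}$ in each variable. So Lemma 1.4(a) below implies

$$\int_{\mathbb R^d}v\,H(Y_J)\to EH(\sigma\mathcal N)\int_{\mathbb R^d}v\tag{20}$$

for continuous compactly supported $v$ and continuous $H$ of polynomial growth. The second limit in (16) follows from (19) and (20).

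For the first limit, take any $g_J\in V_J$ with $\|u_J-g_J\|_p\le\|u_J\|_p$. These functions are bounded in $L_p$. Let $\chi$ be a finite sum of tensor products of compactly supported $C^1$ functions, let $H$ be an odd polynomial, and let $1/p+1/p'=1$. Integrate $u_J-g_J$ against $\chi H(Y_J)$. By Lemma 1.4(b), (19), (20) and Hölder's inequality,

$$\liminf_{J\to\infty}\|u_J-g_J\|_p\ge\frac{|\int\chi\,Df|}{\|\chi\|_{p'}}\cdot\frac{|E[\sigma\mathcal NH(\sigma\mathcal N)]|}{(E|H(\sigma\mathcal N)|^{p'})^{1/p'}}.$$

Such $\chi$ are dense in $L_{p'}(\mathbb R^d)$, and odd polynomials are dense among the odd functions in $L_{p'}$ of a Gaussian measure. The supremum of the right side is therefore the constant in (16). ∎

The next proof counts coincidences of scales, a device that goes back to Beck [Be].

LEMMA 1.4. (a) *All moments of $Y_J$ on $[0,1]^d$ converge to those of $\sigma\mathcal N$.*

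(b) *Let $M$ be odd, let $\chi=\chi_1\otimes\dots\otimes\chi_d$ with compactly supported $C^1$ factors, and let $g_J\in V_J$ be bounded in $L_p$, $1<p<\infty$. Then $\int g_J\chi Y_J^M\to0$.*

*Proof.* Expand $Y_J^M$ as a sum over tuples $(j^1,\dots,j^M)$ of multi-indices. Each term is $O(J^{-(d-1)M/2})$. For each coordinate $r$, let $\pi_r$ be the partition of $\{1,\dots,M\}$ into the components of the graph that joins $l,l'$ when $|j_r^l-j_r^{l'}|\le\Lambda$.

The product of the factors in a block with least index $j$ has frequencies divisible by $2^{j-1}$. The frequencies from all lower blocks have total modulus at most $MJ2^{j-1-\Lambda}$. Hence, for large $J$, the integral over $x_r\in[0,1]$ factorizes over the blocks of $\pi_r$. It vanishes if some block is a singleton.

Call a tuple *paired* if all the $\pi_r$ equal one partition into pairs. We claim that the number of tuples that have no singleton block and are not paired is

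$$O\big(\Lambda^CJ^{(d-1)M/2-1/2}\big).\tag{21}$$

Fix the partitions, and write $|\pi_r|$ for the number of blocks. A tuple is determined, up to $O(\Lambda^C)$ choices, by the least indices of its blocks. Up to another $O(\Lambda^C)$ choices, the conditions $J<|j^l|\le J+\Lambda$ impose $M$ linear equations on these least indices. Their rank $\delta$ is the dimension of the span, in $\mathbb R^M$, of the indicators of all blocks. So there are $O(\Lambda^CJ^{\sum_r|\pi_r|-\delta})$ tuples. Since $\delta\ge|\pi_1|$,

$$\sum_r|\pi_r|-\delta\le\sum_{r\ge2}|\pi_r|\le(d-1)M/2.$$

Equality throughout requires that every block of every $\pi_r$, $r\ge2$, be both a pair and a union of blocks of $\pi_1$. The tuple is then paired. This proves (21).

(a) By (21), only paired tuples contribute in the limit, so the odd moments tend to zero. In a paired tuple, a pair with $j^l\ne j^{l'}$ has integral zero, because $\phi_J$ has only odd frequencies. Thus for even $M$,

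$$\int_{[0,1]^d}Y_J^M=(M-1)!!\Big(\int_{[0,1]^d}Y_J^2\Big)^{M/2}+o(1),$$

where the terms added to complete the power are again counted by (21). Finally,

$$\int_{[0,1]^d}Y_J^2\to\frac{(\int_0^1\phi^2)^d}{(d-1)!}\sum_{k\ge1}4^{-\varrho k}=\sigma^2.$$

(b) Write $Y_J^M=U+W$. Here $U$ collects the tuples with an *isolated* member, meaning one that is a singleton in every $\pi_r$.

Let $q\ge p'$ be even. A term of $W^q$ is indexed by $q$ tuples of length $M$, none with an isolated member. Their union is not paired. Otherwise, since $M$ is odd, some member of the first tuple would have its partner outside that tuple, and would be isolated within it. By (21) with $qM$ in place of $M$, we get $\int_{[0,1]^d}W^q\to0$. Hence $\|\chi W\|_{p'}\to0$.

Now take a term of $\chi U$ with isolated member $j$. Its factor in the variable $x_r$ is $u_rv_r$, where $v_r$ collects the factors with index at least $j_r$, and $u_r$ collects $\chi_r$ and the others. The function $v_r$ has period $2^{1-j_r}$ and, by (17) for $\phi_J$, mean zero. So $P_{j_r-1}v_r=0$. Also $\|u_r'\|_{p'}\le CJ2^{j_r-\Lambda}$. From

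$$P_{j_r-1}(u_rv_r)(x)=\int P_{j_r-1}(x,y)\,(u_r(y)-u_r(x))\,v_r(y)\,dy$$

and (1) we get $\|P_{j_r-1}(u_rv_r)\|_{p'}\le CJ2^{-\Lambda}$.

If $|k|\le J$, then $k_r<j_r$ for some $r$, and for this $r$ we have $\Delta_{k_r}=\Delta_{k_r}P_{j_r-1}$. Summing over $k$ and over the terms gives $\|P_{[J]}(\chi U)\|_{p'}\le CJ^C2^{-\Lambda}\to0$. Since $\int g_J\chi U=\int g_JP_{[J]}(\chi U)$, this proves (b). ∎

We now apply these results to density estimation. Given independent observations $X_1,\dots,X_n$ with density $f\in\mathcal C$, put

$$f_{J,n}(x)=\frac1n\sum_{l=1}^nK_J(x,X_l),$$

where $K_J$ is the kernel of $T_{[J]}$. Then $f_{J,n}\in V_J$ and $Ef_{J,n}=T_{[J]}f$.

THEOREM 1.4. *Let $f\in\mathcal C$ be a density.*

(a) *If $T_j=P_j$, then as $J\to\infty$, uniformly in $n$,*

$$E\|f_{J,n}-f\|_2^2\sim J^{d-1}\Big(\frac{2^{J+1-d}}{(d-1)!\,n}+\sigma^24^{-\varrho J}\|Df\|_2^2\Big).$$

(b) *If $(T_j)$ is the sequence of Theorem 1.1 and $2^J\asymp n^{1/(2\varrho+1)}$, then*

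$$E\|f_{J,n}-f\|_\infty\asymp n^{-\varrho/(2\varrho+1)}(\log n)^{d/2}.$$

*No estimator with values in the same space $V_J$ has uniform risk of smaller order.*

*Proof.* (a) The squared bias is given by (16). The integrated variance is

$$\frac1n\Big(\int K_J(y,y)f(y)\,dy-\|P_{[J]}f\|_2^2\Big).$$

For $j\ge1$ we have $\Delta_j(y,y)=2^{j-1}v(2^{j-1}y)$, where $v(y)=2P_0(2y,2y)-P_0(y,y)$ is bounded, is $1$-periodic and has mean $1$. By the uniform continuity of $f$,

$$\int f(y)\prod_r\Delta_{j_r}(y_r,y_r)\,dy=2^{|j|-d}(1+o(1))\qquad\text{as }\min_rj_r\to\infty.$$

This integral is $O(2^{|j|})$ for all $j$. Its sum over $|j|\le J$ is therefore asymptotic to $2^{J+1-d}J^{d-1}/(d-1)!$.

(b) Theorem 1.1 gives the lower bounds and the bound for the bias. For the random part put $v_J=2^JJ^{d-1}$. By (1), $|K_J|\le Cv_J$ and

$$\int K_J(x,y)^2\,dy\le C\sum_{|j|,|k|\le J}2^{(|j|+|k|)/2}\prod_r2^{-|j_r-k_r|/2}\le Cv_J.$$

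For $y$ in the support of $f$, the kernel is $O(2^{-\varrho J})$ when $|x|\ge CJ$. As a function of $x$, it is either Hölder continuous with constant $2^{O(J)}$ or constant on dyadic cubes of side $2^{-J}$. Hence, up to $O(2^{-\varrho J})$, the norm $\|f_{J,n}-Ef_{J,n}\|_\infty$ is a maximum over $2^{O(J)}$ fixed points. Bernstein's inequality and a union bound show that the expectation of this maximum is at most

$$C\big(\sqrt{Jv_J/n}+Jv_J/n\big)\le C2^{-\varrho J}J^{d/2}.\qquad∎$$

REMARKS. 1. The proof of the lower bound in (4) uses only the values of $f-g$ near a point where $Df\ne0$. For example, the best uniform approximation of $x_1\cdots x_d$ on $[0,1)^d$ by linear combinations of indicators of dyadic boxes of volume $2^{-J}$ has error of exact order $2^{-J}J^{d/2}$.

2. Lemma 1.1 proves (5) in every dimension when $c_R=1$ for $|R|=2^{-m}$ and the other coefficients are arbitrary. Indeed, given $a$, choose $x$ at random so that the Rademacher functions of levels $t=0,\dots,m$ at the coordinates $x_r$ are independent with means $a_{r,t}$. For $|R|>2^{-m}$, the mean of $h_R(x)$ depends on a thin set of variables. Applying $\mathcal L$ and (8) gives the bound $cm^{d/2}$. We do not prove (5) for general coefficients.

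3. We have not determined whether the normalized distance in (4) converges, or whether the formula for $\operatorname{dist}_p$ in (16) holds at $p=1$.

### References

[Be] J. Beck, *A two-dimensional van Aardenne-Ehrenfest theorem in irregularities of distribution*, Compositio Math. 72 (1989), 269–339.

[BLV] D. Bilyk, M. T. Lacey and A. Vagharshakyan, *On the small ball inequality in all dimensions*, J. Funct. Anal. 254 (2008), 2470–2502.

[Bl] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math. 6 (1956), 1–8.

[BG] H.-J. Bungartz and M. Griebel, *Sparse grids*, Acta Numer. 13 (2004), 147–269.

[Bu] D. L. Burkholder, *Martingale transforms*, Ann. Math. Statist. 37 (1966), 1494–1504.

[DKT] R. A. DeVore, S. V. Konyagin and V. N. Temlyakov, *Hyperbolic wavelet approximation*, Constr. Approx. 14 (1998), 1–26.

[DTU] D. Dũng, V. N. Temlyakov and T. Ullrich, *Hyperbolic Cross Approximation*, Birkhäuser, 2018; arXiv:1601.03978.

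[Dz] K. Dziedziul, *Application of Mazur–Orlicz's theorem in AMISE calculation*, Appl. Math. (Warsaw) 29 (2002), 33–41.

[H] G. Halász, *On Roth's method in the theory of irregularities of point distributions*, in: Recent Progress in Analytic Number Theory, Vol. 2, Academic Press, 1981, 79–94.

[HJL] S. Hubbert, J. Jäger and J. Levesley, *Convergence of sparse grid Gaussian convolution approximation for multi-dimensional periodic function*, arXiv:2202.12658.

[K] M. Kac, *On the distribution of values of sums of the type $\sum f(2^kt)$*, Ann. of Math. 47 (1946), 33–49.

[Kr] D. Karslidis, *On the signed small ball inequality with restricted coefficients*, Indiana Univ. Math. J. 65 (2016).

[LPU] L. Lippert, D. Potts and T. Ullrich, *Fast hyperbolic wavelet regression meets ANOVA*, arXiv:2108.13197.

[MO] S. Mazur and W. Orlicz, *Sur quelques propriétés de fonctions périodiques*, Studia Math. 9 (1940), 1–16.

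[Sm] S. A. Smolyak, *Quadrature and interpolation formulas for tensor products of certain classes of functions*, Dokl. Akad. Nauk SSSR 148 (1963), 1042–1045.

[Ta] M. Talagrand, *The small ball problem for the Brownian sheet*, Ann. Probab. 22 (1994), 1331–1354.

[Te] V. N. Temlyakov, *An inequality for trigonometric polynomials and its application for estimating the entropy numbers*, J. Complexity 11 (1995), 293–307.
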